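\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\eqq}{\coloneqq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\newcommand{\gA}{\mathsf{A}}
\newcommand{\gR}{\mathsf{R}}
\newcommand{\gS}{\mathsf{S}}
\newcommand{\gW}{\mathsf{W}}
\newcommand{\gE}{\mathsf{E}}
\newcommand{\gH}{\mathsf{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Last-Iterate Convergence of SGD\\ beyond the Stability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

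\begin{abstract}
We analyze the last iterate of stochastic gradient descent (SGD) on the logistic and cross-entropy losses with separable data, for constant stepsizes $\eta$ that may exceed the stability threshold $2/\beta$ by any amount.
For every $\eta\geq1$ and every distribution with margin $\gamma$, we prove that the expected risk after $T$ steps is at most $(2\eta/\gamma)^{O(\eta)}\cdot\Otil(1/T)$. The same bound holds for the worst iterate in the second half of the run.
We then prove that an exponential dependence on $\eta$ is unavoidable, although the average iterate depends on $\eta$ only polynomially. For $\gamma=1/\eta$, the worst-case coefficient of $1/T$ is $\exp(\widetilde\Theta(\eta))$, up to logarithmic factors in $T$.
In particular, there are logistic regression problems, with stepsize and inverse margin polylogarithmic in $T$, on which the average iterate has error $\Otil(1/T)$ while the last iterate misclassifies $99\%$ of the distribution with probability $0.99$.
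The upper bound rests on a supermartingale built from the Moreau envelope of the logarithm of the risk. The lower bound shows that unstable updates allow SGD to count its own steps.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns stochastic gradient descent (SGD) in the interpolation regime, run with a constant stepsize that is too large for the classical theory. The basic example is logistic regression,
$$
    F(x)\eqq\E_{z\sim\cZ}[f(x;z)],
    \qquad
    f(x;z)=\log\bigl(1+e^{-\ip xz}\bigr),
$$
where $z$ is a feature vector multiplied by its label, $\norm z\leq1$, and the data are separable with margin $\gamma$. From $x_1=0$, SGD draws independent examples $z_t\sim\cZ$ and sets
$$
    x_{t+1}=x_t-\eta\nabla f(x_t;z_t).
$$
We ask how good the last iterate $x_T$ is, in the worst case over $\cZ$.

For $\beta$-smooth convex losses with a common minimizer, this question has a nearly complete answer when $\eta<2/\beta$. After the work of \citet{attia2025fast}, \citet{garrigos2025last} and \citet{derezinski2026}, it was shown by \citet{schliserman2026near} that the last iterate has excess risk $\Otil(1/T)$ throughout this range. Omitting the averaging therefore costs only logarithmic factors. Their proof deletes a block of updates and uses the fact that the two resulting trajectories never move apart. That fact fails for $\eta>2/\beta$, which for the logistic loss means $\eta>8$.

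On separable data, SGD keeps learning past this threshold, and large stepsizes of this kind are common in practice~\citep{cohen2021gradient}. \citet{wu2024large} proved that the average risk of the SGD iterates is $\Otil(\eta/(\gamma^2T))$ for every $\eta\geq1$. Their bounds on the risk and on the classification error are best when $\eta$ is of order $\log T$, far above $2/\beta$. For full-batch gradient descent they also controlled the last iterate, because the loss decreases monotonically once it drops below $1/\eta$. SGD has no such monotone phase: however small the risk is, one rare example can move the iterate a distance of order $\eta$ and start a cascade of further large updates. To our knowledge, no distribution-free last-iterate rate was known for arbitrary constant stepsizes.

We show that the last iterate converges at the rate $\Otil(1/T)$ for \emph{every} constant stepsize. We also show that the cost of omitting the averaging, which is logarithmic below the threshold, is exponential in $\eta$ for large stepsizes.

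\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Reference} & \textbf{Losses} & \textbf{Stepsize} & \textbf{Iterate} & \textbf{Bound}\\
\midrule
\citet{schliserman2026near} & smooth convex$^\dagger$ & $\eta<2/\beta$ & last & $\Otil\bigl(1/(\eta(2-\beta\eta)^3T)\bigr)$\\
\citet{wu2024large} & logistic & any & average & $\Otil\bigl(\eta/(\gamma^2T)\bigr)$\\
\citet{emmanouilidis2026convergence} & cross-entropy & any & best & $\Otil\bigl(\eta/(\gamma^2T)\bigr)$\\
\textbf{This work} (\cref{thm:main}) & cross-entropy & any & last & $(2\eta/\gamma)^{O(\eta)}\,\Otil(1/T)$\\
\midrule
\textbf{This work} (\cref{cor:lower}) & logistic, $\gamma=1/\eta$ & large & last & $\geq\min\{\eta^{-O(1)},e^{\Omega(\eta)}/T\}$\\
\bottomrule
\end{tabular}
\caption{Expected risk of constant-stepsize SGD under interpolation. Rows marked ``any'' are displayed for $\eta\geq1$ and a fixed number of classes. $^\dagger$Assumes a common minimizer within unit distance of $x_1$.}
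\label{tab:rates}
\end{table}

\subsection{Summary of contributions}

Our results, compared with earlier bounds in \cref{tab:rates}, are the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item In \cref{thm:main} we prove, for the $K$-class cross-entropy loss and every $\eta\geq1$, that
$$
    \E\max_{T/2\leq t\leq T}F(x_t)\leq\Bigl(\frac{2\eta}\gamma\Bigr)^{O(\eta)}\frac{\log^{O(1)}(eKT)}T.
$$
The bound does not depend on the dimension or on the number of distinct examples. For a fixed stepsize it is polynomial in $1/\gamma$, and it gives an almost sure rate $\Otil(1/t)$ for the whole trajectory.

\item In \cref{thm:lower,cor:lower} we prove that a factor exponential in $\eta$ is necessary, already for binary logistic regression and for the classification error. With $\gamma=1/\eta$, the average iterate reaches error $\varepsilon$ in $\mathrm{poly}(\eta,1/\varepsilon)$ steps. The number of steps after which the last iterate is guaranteed a small inverse-polynomial error lies between $e^{\Omega(\eta)}$ and $e^{O(\eta\log\eta)}$. Even error $1/2$ requires $\exp(\eta^{\Omega(1)})$ steps.

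\item The upper bound uses no coupling and no nonexpansiveness. It measures time by the accumulated size of the updates and tracks a Moreau envelope of $\log F$ (\cref{sec:upper}). For the lower bound, we construct a distribution on $O(\log^2T)$ points on which SGD measures the elapsed time up to a polylogarithmic number of steps, in spite of the random sampling (\cref{sec:lower}).
\end{enumerate}

\paragraph{Open problems.}
The exponents in our two bounds are of order $\eta\log(2\eta/\gamma)$ and $\eta$. They agree up to a factor $\log\eta$ when $\eta\leq1/\gamma\leq\mathrm{poly}(\eta)$. For fixed $\eta$ and $\gamma\to0$, we do not know whether the power of $1/\gamma$ must grow with $\eta$. Our absolute constants, including the powers of the logarithms, are large, and we have not tried to optimize them.

\subsection{Additional related work}

\paragraph{SGD on separable data.}
For small stepsizes, \citet{nacson2019stochastic} determined the asymptotic behavior of SGD on a finite dataset, and \citet{shamir2021gradient} and \citet{schliserman2022stability} proved population guarantees for gradient methods. The closest result for large stepsizes is due to \citet{emmanouilidis2026convergence}; see also \citet{emmanouilidis2026general}. Besides a best-iterate bound, they obtain an $\Otil(1/t)$ last-iterate rate on a dataset of size $n$, for as long as the iterates remain in a stable set where the loss is $O(1/(\eta n))$. \Cref{thm:main} has no condition on the trajectory and no dependence on $n$. \citet{kale2026exponential} study non-constant stepsizes.

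\paragraph{Gradient descent with large stepsizes.}
\citet{wu2023implicit} proved convergence for every constant stepsize with constants exponential in $\eta$, and \citet{wu2024large} replaced these by polynomials. \Cref{thm:lower} rules out such an improvement for the last iterate of SGD. We use the shifted comparator of \citet{wu2024large}, together with the Perceptron argument of \citet{novikoff1962} as adapted to the logistic loss by \citet{ji2020polylogarithmic}.

\paragraph{Last-iterate techniques.}
Comparing SGD with its own past iterates goes back at least to \citet{shamir2013stochastic}, and moving comparators were developed by \citet{zamani2025exact}. Moreau envelopes were used as potentials for stochastic methods by \citet{davis2019stochastic}. Our \cref{lem:window} is a high-probability counterpart of the displacement bound of \citet[Lemma~3]{schliserman2026near}. On the side of lower bounds, \citet{harvey2019tight} separated the last and average iterates by a logarithmic factor for nonsmooth losses. \citet{chatziafratis2019computational} encoded computations in online gradient descent through a prescribed sequence of examples. In our construction the examples arrive at random, and the main difficulty is to control the timing.

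\section{Setup and main result}
\label{sec:main}

\paragraph{Problem setup.}
Let $\ell(u)\eqq\log(1+e^{-u})$ and $s(u)\eqq-\ell'(u)=1/(1+e^u)$. We consider losses $f(x;z)=\ell(u(x;z))$ on $\R^d$ and call $u(x;z)$ the \emph{margin} of the example $z$ at $x$. We assume that there are a unit vector $w$ and numbers $\gamma\in(0,1]$ and $K\geq2$ such that, for every $z$, the function $u(\cdot;z)$ is concave and differentiable, and for every $x$,
\begin{align}\label{eq:assumption}
    \norm{\nabla u(x;z)}\leq1,
    \qquad
    \ip{\nabla u(x;z)}w\geq\gamma,
    \qquad
    u(0;z)\geq-\log(K-1).
\end{align}
Binary logistic regression is the case $u(x;z)=\ip xz$ and $K=2$. For the $K$-class cross-entropy loss with features $\xi$ and label $y$, take
$$
    u(x;z)=-\log\sum_{k\neq y}e^{-\ip x{(e_y-e_k)\otimes\xi}}.
$$
Its gradient is a convex combination of the vectors $(e_y-e_k)\otimes\xi$. Hence \cref{eq:assumption} holds when $\norm\xi\leq1/\sqrt2$ and the data are separable with multiclass margin $\gamma$.

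The risk is $F(x)\eqq\E_zf(x;z)$, and its infimum is zero. The classification error is $\err(x)\eqq\Pr_z[u(x;z)\leq0]\leq F(x)/\log2$. With $x_1=0$ and i.i.d.\ examples $z_t\sim\cZ$, the SGD update reads
\begin{align}\label{eq:sgd}
    x_{t+1}=x_t+\eta s_t\nabla u(x_t;z_t),
    \qquad
    s_t\eqq s(u(x_t;z_t))\in(0,1).
\end{align}
We call $s_t$ the \emph{size} of update $t$. The notation $O(\cdot)$ hides absolute constants only. A random time $\sigma$ is a stopping time if each event $\{\sigma=t\}$ is determined by $z_1,\ldots,z_{t-1}$.

\subsection{Main result}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, in the setting above, for every $\eta\geq1$ and $T\geq1$,
\begin{align*}
    \E F(x_T)
    \leq
    \E\max_{T/2\leq t\leq T}F(x_t)
    \leq
    \Bigl(\frac{2\eta}\gamma\Bigr)^{C\eta}\,\frac{\log^C(eKT)}T.
\end{align*}
In particular, $\sup_{t\geq2}\,tF(x_t)/\log^{C+2}t$ is finite almost surely.
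\end{theorem}

Stepsizes $\eta<1$ are covered as well: replacing $u(x;z)$ by $u(\sqrt\eta\,x;z)$ turns the run into one with stepsize $1$ and margin $\gamma\sqrt\eta$.

The bound on the maximum has no analogue for least squares, even below the stability threshold. Consider random projections onto two lines in the plane at an angle of $\pi/4$, one of which is drawn with probability $1/T$, starting on the other line at unit distance from the intersection. With constant probability, some iterate in $[T/2,T]$ has constant risk.

\section{Proof of main result}
\label{sec:upper}

Throughout this section $\eta\geq1$, and we write
\begin{align}\label{eq:params}
    \Lambda\eqq\frac{2\eta\log(eKT)}\gamma\geq3,
    \qquad
    v\eqq\frac\eta{2\gamma}w,
    \qquad
    y_0\eqq\frac{\log(KT)}\gamma w.
\end{align}
The sizes of all updates before time $T$ sum to at most $\Lambda^2$ (\cref{lem:budget} in \cref{app:aux}). We first show that updates of total size $N$ can raise the risk only by a factor $N^{O(\eta)}$. We then show that the final part of the run has a much smaller total size than $\Lambda^2$, which makes the power of $\log T$ independent of $\eta$.

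\subsection{An envelope for the logarithm of the risk}

For $n>0$, define
\begin{align*}
    \Psi_n(x)\eqq\min_{y\in\R^d}F(y)\exp\Bigl(\frac{2\norm{x-y}^2}{\eta n}\Bigr).
\end{align*}
Thus $\log\Psi_n$ is a Moreau envelope of $\log F$. Since $\log F$ is $1$-Lipschitz by \cref{lem:basic}(i), the minimum is attained, and
\begin{align}\label{eq:sandwich}
    e^{-\eta n/8}F(x)\leq\Psi_n(x)\leq F(x).
\end{align}
The parameter $n$ will be a budget for the sizes of the remaining updates.

\begin{lemma}
\label{lem:envelope}
Let $x\in\R^d$ and $n\geq32$. For $z\sim\cZ$, put $s\eqq s(u(x;z))$ and $x^+\eqq x+\eta s\nabla u(x;z)$. Then
\begin{align*}
    \E_z\bigl[\Psi_{n-s}(x^+)^2\,(n-s)^{520\eta}\bigr]\leq\Psi_n(x)^2\,n^{520\eta}.
\end{align*}
\end{lemma}

The proof distinguishes two cases. If the minimizer $y$ is close to $x$, the decrease of $n^{520\eta}$ pays for any update. If it is far from $x$, then $F(y)$ is much smaller than $F(x)$, and the update tends to move toward $y$.

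\begin{proof}[Proof of \cref{lem:envelope}]
Let $y$ attain $\Psi_n(x)$, and write $u_x\eqq u(x;z)$, $u_y\eqq u(y;z)$ and
$$
    \rho\eqq\norm{x-y},\qquad
    \rho_+\eqq\norm{x^+-y},\qquad
    c\eqq\frac{2\rho^2}{\eta n},\qquad
    c_+\eqq\frac{2\rho_+^2}{\eta(n-s)}.
$$
By \cref{eq:sandwich}, $e^cF(y)\leq F(x)$. We have $\Psi_{n-s}(x^+)\leq F(y)e^{c_+}$ and $1-s/n\leq e^{-s/n}$, so it suffices to show that $\E_ze^Y\leq1$ for $Y\eqq2(c_+-c)-520\eta s/n$.

Since $\rho_+^2\leq(\rho+\eta)^2\leq\frac32\rho^2+3\eta^2$ and $n\geq4$, we have $\frac{\rho_+^2}{2\eta(n-s)}\leq\frac c2+\frac\eta2$. Together with \cref{lem:basic}(iii), this gives
\begin{align*}
    c_+-c
    =
    \frac{2(\rho_+^2-\rho^2)}{\eta n}+\frac{4s}n\cdot\frac{\rho_+^2}{2\eta(n-s)}
    \leq
    \frac{4s}n\Bigl(u_x-u_y+\frac c2+\eta\Bigr).
\end{align*}
Therefore
\begin{align*}
    Y\leq X-\frac{512\eta s}n,
    \qquad\text{where}\quad
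    X\eqq\frac{8s}n\Bigl(u_x-u_y+\frac c2\Bigr).
\end{align*}
Note that $|u_x-u_y|\leq\rho$. If $\rho\leq32\eta$, then also $c/2\leq32\eta$, and so $Y\leq0$ for every $z$.

Suppose now that $\rho>32\eta$. Then $|X|\leq c\,(4\eta/\rho+4/n)\leq c/4$. Moreover, \cref{lem:basic}(ii) gives $X\leq\frac8n\bigl(e^{c/2}f(y;z)-f(x;z)\bigr)$. By \cref{lem:exp},
\begin{align*}
    \E_ze^Y\leq\E_ze^X\leq1+\frac8ne^{-c/4}\bigl(e^cF(y)-F(x)\bigr)\leq1.
    &\qedhere
\end{align*}
\end{proof}

\subsection{A maximal inequality}

The total size of the remaining updates is not known in advance. We therefore apply \cref{lem:envelope} with every possible integer budget.

\begin{lemma}
\label{lem:maximal}
Let $\varepsilon>0$ and $N\geq0$, and let $\sigma$ be a stopping time with $F(x_\sigma)\leq\varepsilon$ whenever $\sigma<\infty$. Define
$$
    M(\sigma,N)\eqq\sup\Bigl\{F(x_t):t\geq\sigma,\ \sum_{r=\sigma}^{t-1}s_r\leq N\Bigr\},
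$$
with $M(\sigma,N)\eqq0$ if $\sigma=\infty$. Then, for every event $\mathcal E$,
$$
    \E\bigl[M(\sigma,N)\mathbf 1_{\mathcal E}\bigr]\leq2\varepsilon\,(N+33)^{261\eta}\sqrt{\Pr[\mathcal E]}.
$$
\end{lemma}

\begin{proof}[Proof of \cref{lem:maximal}]
Condition on a finite value of $\sigma$ and on the preceding examples. For an integer $0\leq j\leq N$ and $t\geq\sigma$, let
$$
    n_t\eqq33+j-\sum_{r=\sigma}^{t-1}s_r,
    \qquad
    Z^j_t\eqq\Psi_{n_t}(x_t)^2\,n_t^{520\eta},
$$
and stop $Z^j$ at the first time that $n_t<32$. By \cref{lem:envelope}, $Z^j$ is a nonnegative supermartingale. Its initial value is at most $\varepsilon^2(N+33)^{520\eta}$.

Let $t$ be a time in the definition of $M(\sigma,N)$, and take $j=\lfloor\sum_{r=\sigma}^{t-1}s_r\rfloor$. Then $32<n_t\leq33$, so $Z^j$ has not been stopped, and \cref{eq:sandwich} gives $Z^j_t\geq F(x_t)^2e^{-33\eta/4}32^{520\eta}\geq F(x_t)^2$. By Ville's inequality and a union bound over $j$,
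$$
    \Pr[M(\sigma,N)>a]\leq b^2/a^2
    \quad\text{for all }a>0,
    \qquad\text{where } b\eqq\varepsilon(N+33)^{261\eta}.
$$
Finally, $\int_0^\infty\min\{\Pr[\mathcal E],b^2/a^2\}\,da=2b\sqrt{\Pr[\mathcal E]}$.
\end{proof}

\subsection{The risk accumulated after a given time}

The next lemma says that if a comparator near the current iterate would accumulate little risk until time $T$, then so does SGD, with high probability.

\begin{lemma}
\label{lem:window}
Fix $\sigma\leq T$ and condition on $z_1,\ldots,z_{\sigma-1}$. Let $y\in\R^d$ and $Q>0$ satisfy
$$
    \max\bigl\{\norm v^2,\norm{x_\sigma-y-v}^2\bigr\}\leq2\eta Q,
    \qquad
    (T+1-\sigma)F(y)\leq Q.
$$
Then, with probability at least $1-\exp\bigl(-\frac17\sqrt{Q/\eta}\bigr)$,
\begin{align}\label{eq:success}
    \sum_{t=\sigma}^TF(x_t)\leq8Q
    \qquad\text{and}\qquad
    \norm{x_T-y}\leq5\sqrt{\eta Q}.
\end{align}
\end{lemma}

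\begin{proof}[Proof of \cref{lem:window}]
Let $\theta\eqq1/(7\sqrt{\eta Q})$, and for $\sigma\leq t\leq T+1$ let
$$
    V_t\eqq\frac{\norm{x_t-y-v}^2}{2\eta}+\frac12\sum_{r=\sigma}^{t-1}F(x_r)+2(T+1-t)F(y).
$$
Then $V_\sigma\leq3Q$. Whenever $V_t\leq4Q$, we have $\norm{x_t-y}\leq\sqrt{8\eta Q}+\norm v\leq3\sqrt{2\eta Q}$. In that case $X\eqq\theta(f(y;z_t)-f(x_t;z_t))$ satisfies $|X|\leq3\sqrt2/7<\log2$, and \cref{lem:exp} yields
$$
    \E_{z_t}e^X\leq\exp\bigl(\theta(2F(y)-\tfrac12F(x_t))\bigr).
$$
By \cref{lem:basic}(iv), $\theta(V_{t+1}-V_t)\leq X-\theta(2F(y)-\frac12F(x_t))$. Hence $e^{\theta V_t}$, stopped when $V_t$ first exceeds $4Q$, is a supermartingale. By Ville's inequality, $V_t\leq4Q$ for all $t\leq T+1$ with probability at least $1-e^{-\theta Q}$. This implies \cref{eq:success}.
\end{proof}

\subsection{Bounding the risk in the final window}

We apply \cref{lem:window} repeatedly. Each application halves the bound on the remaining risk and shortens the remaining time by at most a constant factor.

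\begin{lemma}
\label{lem:final}
Let $A\eqq2e^{16}$ and $J\eqq\lceil2\log_2\Lambda\rceil$, and suppose that $T\geq A^J$. Then
$$
    \E\max_{T+1-T/A^J\leq t\leq T}F(x_t)\leq\Bigl(\frac{2\eta}\gamma\Bigr)^{O(\eta)}\frac{\Lambda^{O(1)}}T.
$$
\end{lemma}

\begin{proof}[Proof of \cref{lem:final}]
Let $H\eqq C_0\eta\log\Lambda$ for a large absolute constant $C_0$, and let $Q_j\eqq2^{J-j}\cdot49\eta H^2/\gamma^2$ for $0\leq j\leq J$. Put $\sigma_0\eqq1$. For $1\leq j\leq J$, let $\sigma_j$ be the first time $t$ at which
$$
    T+1-t\geq T/A^j
    \qquad\text{and}\qquad
    (T+1-t)F(x_t)\leq Q_j,
$$
with $\sigma_j=\infty$ if there is none. If $j\geq1$ and $\sigma_j<\infty$, then $\sigma_j\leq T+1-T/A^J$ and
$$
    F(x_{\sigma_j})\leq\varepsilon\eqq Q_0A^J/T\leq\Lambda^{O(1)}/T.
$$

When $\sigma_j<\infty$, we apply \cref{lem:window} with $\sigma=\sigma_j$ and $Q=Q_j$, taking $y=y_0$ for $j=0$ and $y=x_{\sigma_j}$ otherwise. The hypotheses hold because $\norm v^2\leq2\eta Q_J$ and, for $j=0$, because of \cref{lem:budget} and $Q_0\geq\Lambda^2$. Say that round $j$ \emph{fails} if $\sigma_j<\infty$ and \cref{eq:success} does not hold. Each round fails with probability at most $e^{-H}$. Round $0$ fails with probability at most $e^{-\Lambda}\leq1/T$.

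We claim that if $j<J$, $\sigma_j<\infty$ and round $j$ does not fail, then $\sigma_{j+1}<\infty$. Let $k\eqq T+1-\sigma_j\geq T/A^j\geq A$. If $\sigma_{j+1}=\infty$, then $F(x_{T+1-i})>Q_j/(2i)$ for every integer $i\in[k/A,k]$. It follows that
$$
    \sum_{t=\sigma_j}^TF(x_t)>\frac{Q_j}2\sum_{i=\lceil k/A\rceil}^k\frac1i\geq\frac{Q_j}2\log\frac A2=8Q_j,
$$
which contradicts \cref{eq:success}.

Let $M$ be the maximum in the statement. We split $\E M$ over three events.
\begin{itemize}[leftmargin=*]
\item \emph{$\sigma_1=\infty$.} This has probability at most $1/T$, and $M\leq3\Lambda$ by \cref{lem:budget}. The contribution is at most $3\Lambda/T$.
\item \emph{$\sigma_1<\infty$ and some round $j\geq1$ fails.} This has probability at most $Je^{-H}$, and $M\leq M(\sigma_1,\Lambda^2)$ by \cref{lem:budget}. By \cref{lem:maximal}, the contribution is at most $2\varepsilon(\Lambda^2+33)^{261\eta}\sqrt{Je^{-H}}$. This is at most $\varepsilon$ if $C_0$ is large enough.
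\item \emph{$\sigma_1<\infty$ and no round $j\geq1$ fails.} Then $\sigma_J<\infty$ and $\norm{x_T-x_{\sigma_J}}\leq35\eta H/\gamma$. By \cref{lem:budget}, $M\leq M(\sigma_J,35H/\gamma^2)$. By \cref{lem:maximal}, the contribution is at most $2\varepsilon(68H/\gamma^2)^{261\eta}$.
\end{itemize}
Since $(\log\Lambda)^p\leq p^p\Lambda$ for every $p>0$, the last quantity is at most $(2\eta/\gamma)^{O(\eta)}\Lambda\varepsilon$.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
Note that $A^J\leq\Lambda^{O(1)}$. If $T<2A^J$, then \cref{lem:budget} gives $F(x_t)\leq3\Lambda\leq6\Lambda A^J/T$ for all $t\leq T$. Otherwise \cref{lem:final} applies with every horizon in $[T/2,T]$, because $\Lambda$ and $J$ are nondecreasing in the horizon. Each application covers at least $\lfloor T/(2A^J)\rfloor\geq T/(4A^J)$ consecutive times, so $\lceil4A^J\rceil$ of them cover $[T/2,T]$. In both cases the expected maximum is at most $(2\eta/\gamma)^{O(\eta)}\Lambda^{O(1)}/T$, which is the stated bound.

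For the last claim, the series $\sum_{j\geq1}2^jj^{-C-2}\max_{2^{j-1}\leq t\leq2^j}F(x_t)$ has finite expectation, so it is finite almost surely.
\end{proof}

\section{An exponential lower bound for logistic regression}
\label{sec:lower}

We now show that the exponential factor in \cref{thm:main} is necessary. In this section $u(x;z)=\ip xz$.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $C$ such that the following holds for every $T\geq C$. In each of the two cases below, there is a distribution on $O(\log^2T)$ points of the unit ball, separable with margin $1/\eta$, on which the conclusion holds with probability at least $0.99$.
\begin{enumerate}[nosep,label=(\roman*),leftmargin=*]
\item If $\eta\geq C\log T$, then $\err(x_T)\geq\lceil\log T\rceil^{-23}$.
\item If $\eta\geq\log^{50}T$, then $\err(x_T)\geq0.99$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:lower}
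There is an absolute constant $c>0$ such that, for all $\eta\geq1/c$ and $T\geq1/c$, some distribution on the unit ball with margin $1/\eta$ satisfies
$$
    \E\err(x_T)\geq\min\Bigl\{\eta^{-23},\frac{e^{c\eta}}T\Bigr\}.
$$
\end{corollary}

For the same class of distributions, \cref{thm:main} gives the upper bound $e^{O(\eta\log\eta)}\log^{O(1)}(eT)/T$, while the average iterate has risk $\Otil(\eta^3/T)$~\citep{wu2024large}. The hard distribution depends on $T$. By \cref{thm:main}, a failure as in \cref{thm:lower} with $1/\gamma$ polylogarithmic in $T$ requires $\eta=\Omega(\log T/\log\log T)$, so the stepsize in part~(i) is nearly the smallest possible.

The idea of the construction is as follows. An example with a large margin still causes a tiny update, and these tiny updates count the steps. An example with margin $u\approx0$ causes an update of size about $\frac12-\frac u4$. When $\eta$ is large, this update can pass $u$ on to another example with a gain greater than one. A chain of $O(\log T)$ such examples turns the count into a decision on whether the run is ahead of schedule, in which case it waits for a while. After $O(\log T)$ such corrections, the run reaches a final example within a polylogarithmic number of steps of time $T$.

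Throughout the proof, $T$ is larger than a suitable absolute constant.

\subsection{The construction}

We specify $n$ examples $z^{(1)},\ldots,z^{(n)}$ through the matrix $G(i,j)\eqq\eta\ip{z^{(i)}}{z^{(j)}}$. Write $x_t=\eta\sum_ia_iz^{(i)}$. The vector of margins is then $Ga$. Initially $a=0$, and drawing example $i$ adds $s((Ga)_i)$ to its coefficient $a_i$. We call the off-diagonal entries of $G$ \emph{links}.

\paragraph{Parameters.}
Let $L\eqq\lceil\log T\rceil$, $h\eqq10L$, $q\eqq4h$, $\Delta\eqq1/(10q)$ and $T'\eqq T-L^{22}$. For $k,l\geq1$ let
\begin{gather*}
    D_k\eqq T'e^{-(k-1)/10},\qquad
    \theta_k\eqq T'-\frac{D_k}2,\qquad
    h_k\eqq h-\frac{k-1}{10},\\
    \lambda_k\eqq e^{-h_k},\qquad
    \mu_l\eqq e^{-h+(l-1)\Delta}.
\end{gather*}
Let $m$ be the largest integer with $D_m\geq L^{20}$. Then $m\leq10L$ and $D_m\leq2L^{20}$. For $k\leq m+1$ we have $0.9h\leq h_k\leq h$ and $e^{-h}\leq\lambda_k\leq T^{-9}$. The product $\lambda_kD_k$ does not depend on $k$.

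\paragraph{Examples.}
The examples are divided into blocks $1,\ldots,m+1$. Each block $k\leq m$ has its own copy of the following examples, called \emph{gates}:
\begin{itemize}[nosep,leftmargin=*]
\item \emph{analog} gates $\gA_0,\ldots,\gA_{2q}$, among which $\gA_1,\ldots,\gA_q$ are \emph{readers} and $\gA_{q+1},\ldots,\gA_{2q}$ are \emph{amplifiers};
\item \emph{digital} gates, namely relays $\gR_0,\ldots,\gR_{2q}$, a skip gate $\gS$, and waiting gates $\gW_1,\ldots,\gW_q$.
\end{itemize}
Block $m+1$ has a single digital gate $\gE$. Every gate has a companion example in the same block, called its \emph{anchor}. Block $m+1$ contains one more anchor $\gH$, which has no gate. In total, $n=O(L^2)$.

\paragraph{Probabilities.}
In block $k$, each waiting gate has probability $4q/D_k$, each other gate except $\gE$ has probability $L^2/D_k$, and each anchor except $\gH$ has probability $L^7/D_k$. The gate $\gE$ has probability $L^{-23}$ in case~(i) and $L^{-21}$ in case~(ii). For $k\leq m$, the first $k$ blocks have total probability $O(L^8/D_k)$. The anchor $\gH$ receives all the remaining probability, which is $1-O(L^{-12})$.

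\paragraph{Links.}
The matrix $G$ is symmetric, and links not listed here are zero.
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item Every reader has the link $-2\Delta$ to every example in a later block.
\item Within a block, $G(\gA_j,\gA_i)=\omega_{ji}$ for $j<i$, where
$$
\omega_{ji}\eqq
\begin{cases}
4-8(e^\Delta-1)/\Delta, & j=0,\ i\leq q,\\
4, & j=0,\ i>q,\\
-4(e^\Delta-1), & 1\leq j<i\leq q,\\
8, & j=i-1\geq q,\\
0, & \text{otherwise.}
\end{cases}
$$
\item Within block $k\leq m$, with $b_{q+1}\eqq4\Delta\mu_{kq}\theta_k$ and $b_i\eqq0$ for $i\neq q+1$,
\begin{align*}
G(\gA_i,\gR_i)&=-180h,
&G(\gR_{i-1},\gA_i)&=-h_k-\tfrac12\textstyle\sum_{j<i}\omega_{ji}-b_i,\\
G(\gA_{2q-1},\gS)=G(\gA_{2q},\gW_1)&=8h,
&G(\gR_{2q},\gS)=G(\gR_{2q},\gW_1)&=-5h,\\
G(\gW_i,\gW_{i+1})&=-3h,
&G(\gS,\gW_q)&=h.
\end{align*}
\item The gates $\gS$ and $\gW_q$ are the \emph{exits} of their block. For $k<m$, both exits of block $k$ have the link $-h_{k+1}$ to the gate $\gA_0$ of block $k+1$. Both exits of block $m$ have the link $-3h$ to $\gE$.
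\item $G(\gE,\gH)=-B$, where $B\eqq0$ in case~(i) and $B\eqq L^{24}$ in case~(ii).
\item The link between a gate and its own anchor is chosen so that the links of that gate to all anchors sum to $2h$. The one exception is $\gA_0$ in block~$1$, for which this link is $0$. All these links are nonnegative.
\end{enumerate}
When $B=0$, the absolute values of the links in any row sum to at most $C_1L$, for an absolute constant $C_1$; here we use $n\Delta=O(L)$. The diagonal entries of $G$ are $2h$ for anchors, $\Gamma+B^2$ for $\gE$, and $\Gamma$ for all other gates, where $\Gamma\eqq60(C_1^2+2C_1+10)L$.

\begin{lemma}
\label{lem:gram}
Under the assumptions on $\eta$ in \cref{thm:lower}, the matrix $G$ is realized by vectors in the unit ball of $\R^n$ that are separable with margin $1/\eta$.
\end{lemma}

\begin{proof}[Proof of \cref{lem:gram}]
Split a vector $a\in\R^n$ into its gate part $a'$ and its anchor part $a''$. There are no links between anchors, so for $B=0$,
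$$
    a^\top Ga
    \geq(\Gamma-C_1L)\norm{a'}^2-2C_1L\norm{a'}\norm{a''}+20L\norm{a''}^2
    \geq L\norm{a'}^2+19L\norm{a''}^2.
$$
Let $\bar\gE$ be the anchor of $\gE$. A nonzero $B$ adds $B^2a_\gE^2+2Ba_\gE(a_{\bar\gE}-a_\gH)\geq-2\norm{a''}^2$. Hence $G\succeq LI$ in both cases, and $G/\eta$ is the Gram matrix of a basis of $\R^n$. The assumptions on $\eta$ give $G(i,i)\leq\eta$ and $n\leq\eta L$. The vector whose inner product with every example equals $1$ has squared norm $\eta\mathbf 1^\top G^{-1}\mathbf 1\leq\eta n/L\leq\eta^2$.
\end{proof}

\subsection{The schedule}

We first define, from the sequence of draws alone, the schedule that SGD is meant to follow. A token starts at the gate $\gA_0$ of block~$1$. When the gate that holds the token is drawn, we say that it \emph{fires}, and it passes the token on. Within block $k\leq m$ the token visits
$$
    \gA_0,\ \gR_0,\ \gA_1,\ \gR_1,\ \ldots,\ \gA_{2q},\ \gR_{2q}.
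$$
Let $\tau_k$ be the step at which the last reader $\gA_q$ of block $k$ fires. After $\gR_{2q}$, the token visits $\gS$ if $\tau_k>\theta_k$, and it visits $\gW_1,\ldots,\gW_q$ otherwise. It then moves to the first gate of block $k+1$. \emph{Stage} $k$ consists of the steps at whose start the token is in block $k$. Stage $m+1$ ends when $\gE$ fires.

\begin{lemma}
\label{lem:schedule}
With probability $1-O(1/L)$, all of the following hold.
\begin{enumerate}[nosep,label=\textup{(E\arabic*)},leftmargin=*]
\item For every $k\leq m+1$, all anchors of blocks $k,\ldots,m+1$ are drawn before any gate of block $k$ is drawn.
\item In each stage $k\leq m$, the waiting gates, if visited, hold the token for between $0.2D_k$ and $0.3D_k$ steps in total. The other gates hold it for at most $0.001D_k$ steps in total.
\item $|\tau_k-\theta_k|\geq L^{17}$ for every $k\leq m$.
\item $\sum_{j\leq k}\lambda_jN_{jk}\leq L^{11}\lambda_k$ for every $k\leq m$, where $N_{jk}$ is the number of draws from blocks $1,\ldots,k$ during stage $j$.
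\end{enumerate}
On this event, stage $m$ ends at a step in $[T-2L^{22},T-L^{22}]$.
\end{lemma}

\begin{proof}[Proof of \cref{lem:schedule}]
In (E1), each anchor is at least $L^5$ times as likely as the gate it must precede. The failure probability is therefore at most $n^2L^{-5}=O(1/L)$.

Given the past, each holding time is geometric. The total for the waiting gates is the time of the $q$th success in trials with success probability $4q/D_k$. By the Chernoff bound, it lies in the stated range except with probability $e^{-\Omega(q)}$. The total for the other gates is dominated by a sum of $4q+3$ independent geometric variables, which has mean $O(D_k/L)$ and variance $O(D_k^2/L^3)$. Chebyshev's inequality and a union bound over $k$ give (E2).

Conditioning on the step at which $\gA_q$ receives the token shows that $\tau_k$ takes any given value with probability at most $L^2/D_k$. Hence (E3) fails with probability $O(\sum_kL^{19}/D_k)=O(1/L)$.

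Whether a step belongs to stage $j$ is determined by the earlier draws, and stage $j$ has expected length at most $D_j$. Thus $\E N_{jk}=O(L^8D_j/D_k)$. As $\lambda_jD_j=\lambda_kD_k$, the sum in (E4) has expectation $O(L^9\lambda_k)$. Markov's inequality and a union bound give (E4).

Finally, we show by induction that (E2) implies $T'-\tau_k\in[0.1D_k,D_k]$. This holds for $k=1$. Suppose that it holds for $k$, and let $t$ be the last step of stage $k$ or, when $k<m$, the step $\tau_{k+1}$. If $\tau_k>\theta_k$, then $T'-t\in[0.098D_k,0.5D_k]$. Otherwise the token waits, and $T'-t\in[0.198D_k,0.8D_k]$. Both intervals lie in $[0.1D_{k+1},D_{k+1}]$, which completes the induction. For $k=m$, we find that stage $m$ ends in $[T'-D_m,T']$.
\end{proof}

\subsection{SGD follows the schedule}

Call a step \emph{main} if it fires a gate or draws an anchor for the first time, and call it a \emph{leak} otherwise. Number the readers $1,\ldots,mq$ in the order in which they fire, and let reader $l$ fire at step $t_l$. Thus $\tau_k=t_{kq}$. Put $\mu(t)\eqq\mu_l$ if exactly $l-1$ readers have fired before step $t$. During stage $k$ we have $\lambda_k\leq\mu(t)\leq e^{0.1}\lambda_k$.

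\begin{lemma}
\label{lem:simulation}
Assume \textup{(E1)--(E4)}. Let $t\leq T$ be a step of stage $k\leq m+1$, and let $u$ be the margin at $x_t$ of the example drawn at that step.
\begin{enumerate}[nosep,label=\textup{(\alph*)},leftmargin=*]
\item If an anchor is drawn for the first time, then $u=0$.
\item If the step is a leak, then $u\geq h_k-6$. If in addition the example lies in a block after $k$, then $|u+\log\mu(t)|\leq T^{-7}$.
\item If a digital gate holds the token, then its margin at $x_t$ is at most $-h$.
\item If an analog gate fires, then $|u|\leq4.01$. If it is reader $l$, then $|u+2\Delta\mu_lt_l|\leq lL^{13}\mu_l$. If it is $\gA_{2q-1}$ or $\gA_{2q}$, then $|u|\geq2$, and $u$ has the sign of $\tau_k-\theta_k$ for $\gA_{2q-1}$ and the opposite sign for $\gA_{2q}$.
\end{enumerate}
\end{lemma}

Part~(b) says that the later blocks count the steps at the rate $\mu(t)$, and part~(d) says that each reader recovers the current time from this count. The rate grows in proportion to $1/D_k$. Because of this, the leaks of the currently active gates distort the measurement by only a polylogarithmic number of steps.

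\begin{proof}[Proof of \cref{lem:simulation}]
We use induction on $t$. For (a), an anchor is linked only to gates in its own block or in earlier blocks. By (E1), none of these has been drawn when the anchor is first drawn, so its margin is exactly $0$.

\emph{Consequences of the induction hypothesis.}
Let $\alpha(i)$ be the size of the main update of example $i$, if that update has already occurred. Then $\alpha=\frac12$ for anchors, $1-\lambda_k\leq\alpha\leq1$ for digital gates, and $\alpha\geq s(4.01)\geq\frac1{60}$ for analog gates. Every reader so far has fired at a margin of absolute value at most $T\lambda_k$, so $\alpha=\frac12+O(T^{-8})$ for readers.

A leak in stage $j$ has size at most $e^6\lambda_j$. Hence all leaks so far sum to $O(T^{-8})$, and every coefficient lies in $[0,2]$. The absolute row sums of $G$ are $O(L^{48})$. It follows that any margin changes by at most $T^{-7}$ if we ignore the leaks and round $\alpha$ to $\frac12$ for readers and to $1$ for digital gates. We make these simplifications in the proof of (b) and (c).

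\emph{Proof of (b) and (c).}
Consider an example that leaks at step $t$, or a digital gate that holds the token. The gate $\gA_0$ of block~$1$ can leak only after it has fired, and any gate that has fired has margin at least $\Gamma/60-2C_1L\geq h$. So we may assume that the example is an anchor or another gate that has not fired.

By (E1), all anchors linked to it have been drawn. The anchors therefore contribute $h$ to its margin, by (L6) for a gate and by the diagonal entry for an anchor. Each fired reader of an earlier block contributes $-\Delta$. For an example in a block after $k$ there is no other contribution, and its margin is $-\log\mu(t)\geq h_k-0.1$. For an example in a block $j\leq k$, these contributions sum to $h_j\geq h_k$, and the remaining ones are as follows.
\begin{itemize}[leftmargin=*]
\item An anchor receives a nonnegative contribution through (L6).
\item An analog gate that has not yet received the token is affected only through (L2). Its negative links of this type sum to more than $-5$.
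\item A relay, or a gate $\gW_i$ with $i\geq2$, receives no negative contribution from its own block until it gets the token. At that moment its predecessor contributes at most $-3h$.
\item The gates $\gS$ and $\gW_1$ receive only nonnegative contributions before $\gR_{2q}$ fires. Once it fires, they receive $8h\alpha(\gA_{2q-1})-5h$ and $8h\alpha(\gA_{2q})-5h$, respectively. By (d) and $s(2)<\frac14$, this is at most $-3h$ for the gate that gets the token and at least $h$ for the other one.
\item An unused exit receives at least $-h$ through (L4) when the first gate of the next block fires. By then the other exit has fired and has contributed $+h$.
\end{itemize}
This proves (b) and (c).

\emph{Proof of (d).}
Here $k\leq m$, and we need finer estimates. Let
$$
    Z\eqq-2\Delta\sum_r\bigl(\alpha(r)-\tfrac12\bigr),
$$
where the sum runs over the readers of the blocks before $k$. Then $|Z|\leq LT\lambda_k$. Let $X$ be the total size of the leaks, before step $t$, of the examples in the blocks after $k$.

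By (E4), the leaks of blocks $1,\ldots,k$ have total size $O(L^{11}\lambda_k)$. The row of an analog gate has entries $O(L)$. Moreover, the link from the gate that passed the token cancels $h_k$; for $\gA_0$ in block~$1$, there is nothing to cancel. Thus $\gA_i$ fires at the margin
\begin{align}\label{eq:analog}
    u=Z+\sum_{j<i}\omega_{ji}\bigl(\alpha(\gA_j)-\tfrac12\bigr)-b_i-2\Delta X\,\mathbf 1\{1\leq i\leq q\}+O(L^{12}\lambda_k).
\end{align}
We also use the expansion $|s(u)-\frac12+\frac u4|\leq|u|^3$, whose error is at most $\lambda_k$ when $|u|\leq2LT\lambda_k$. For $i=0$, \cref{eq:analog} gives $u=Z+O(L^{12}\lambda_k)$, and hence
\begin{align}\label{eq:null}
    \alpha(\gA_0)-\tfrac12=-Z/4+O(L^{12}\lambda_k).
\end{align}

Suppose next that the firing gate is reader $l$, and write $U_l$ for its margin. By \cref{eq:null} and the choice of $\omega_{0i}$, the term $Z$ and the term $j=0$ in \cref{eq:analog} add up to
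$$
    \frac{2(e^\Delta-1)}\Delta Z+O(L^{12}\lambda_k)=-4(e^\Delta-1)\sum_r\bigl(\alpha(r)-\tfrac12\bigr)+O(L^{12}\lambda_k).
$$
So the readers of earlier blocks enter with the same weight as the earlier readers of block $k$. Expanding $s$, we obtain
\begin{align}\label{eq:reader}
    U_l=-2\Delta X+(e^\Delta-1)\sum_{j<l}U_j+O(L^{12}\lambda_k).
\end{align}
By (b), an earlier step $t'$ contributes $\mu(t')(1+O(T^{-7}))$ to $X$, unless it draws from blocks $1,\ldots,k$ or is the first draw of an anchor. By (E4) and $n=O(L^2)$, the sum of $\mu(t')$ over these exceptional steps is $O(L^{11}\lambda_k)$. Summation by parts now gives
\begin{align*}
    X=\sum_{t'=1}^{t_l}\mu(t')+O(L^{11}\lambda_k)
    =\mu_lt_l-(e^\Delta-1)\sum_{j<l}\mu_jt_j+O(L^{11}\lambda_k).
\end{align*}
We substitute this into \cref{eq:reader}. The errors $\epsilon_j\eqq U_j+2\Delta\mu_jt_j$ then satisfy
$$
    \epsilon_l=(e^\Delta-1)\sum_{j<l}\epsilon_j+O(L^{12}\mu_l).
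$$
Since $(e^\Delta-1)\sum_{j<l}\mu_j\leq\mu_l$, the induction hypothesis yields $|\epsilon_l|\leq(l-1)L^{13}\mu_l+O(L^{12}\mu_l)\leq lL^{13}\mu_l$.

It remains to treat the amplifiers. Let $V_j$ be the margin at which $\gA_{q+j}$ fires. By \cref{eq:null}, the link $\omega_{0i}=4$ cancels $Z$ in \cref{eq:analog}. Using the estimate for reader $kq$ and the identity $8(s(u)-\frac12)=-4\tanh(u/2)$, we get
\begin{align*}
    V_1=4\Delta\mu_{kq}(\tau_k-\theta_k)+O(L^{15}\lambda_k),
    \qquad
    V_{j+1}=-4\tanh(V_j/2)+O(L^{12}\lambda_k).
\end{align*}
In particular, $|V_j|\leq4.01$. By (E3) and $4\Delta=1/(100L)$, the margin $V_1$ has the sign of $\tau_k-\theta_k$, and $|V_1|\geq L^{15}\lambda_k$. For $y\geq0$ we have $4\tanh(y/2)\geq\min\{1.5y,3\}$. Hence the signs of the $V_j$ alternate, and $|V_{j+1}|\geq\min\{1.4|V_j|,2\}$. As $1.4^{q-2}e^{-h}\geq2$, both $|V_{q-1}|$ and $|V_q|$ are at least $2$. Since $q$ is even, $V_{q-1}$ has the sign of $V_1$ and $V_q$ has the opposite sign.
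\end{proof}

\subsection{The error of the last iterate}

\begin{proof}[Proof of \cref{thm:lower}]
By \cref{lem:gram}, the construction defines a distribution of the required kind. Assume the event of \cref{lem:schedule}, so that $\gE$ receives the token at a step in $[T-2L^{22},T-L^{22}]$.

In case~(i), $\gE$ has probability $L^{-23}$. Except with probability $2/L$, it is not drawn during the $2L^{22}$ steps after it receives the token. It then holds the token at step $T$, and its margin at $x_T$ is negative by \cref{lem:simulation}(c). Hence $\err(x_T)\geq L^{-23}$.

In case~(ii), $\gE$ has probability $L^{-21}$. Except with probability $O(e^{-L})$, it fires within $L^{22}-1$ steps of receiving the token, and thus before step $T$. By \cref{lem:simulation}, we have $a_\gE\geq\frac12$ and $a_\gH\leq1$ immediately afterwards. Coefficients never decrease, and they grow by at most $1$ per step. All links of $\gH$ are nonpositive, so its margin at $x_T$ is at most
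$$
    2h\,a_\gH-B\,a_\gE\leq20L(1+2L^{22})-L^{24}/2<0.
$$
Hence $\err(x_T)\geq1-O(L^{-12})\geq0.99$. In both cases, the total failure probability is $O(1/L)\leq0.01$.
\end{proof}

\begin{proof}[Proof of \cref{cor:lower}]
Let $T_0\eqq\lfloor e^{\eta/C}\rfloor$, where $C$ is the constant of \cref{thm:lower}, which we may take to be large. If $T\leq T_0$, then part~(i) gives $\E\err(x_T)\geq0.99\lceil\log T\rceil^{-23}\geq\eta^{-23}$.

If $T>T_0$, take the distribution of part~(i) for the horizon $T_0$ and multiply its probabilities by $\pi\eqq(T_0-1)/(T-1)$. Give the remaining probability to a new anchor that has no links. The proof of \cref{lem:gram} still applies, and draws of the new anchor do not affect the other margins.

The number of original examples among the first $T-1$ draws is binomial, with variance at most $T_0$. Its mean $T_0-1$ is an integer and hence a mode. By Chebyshev's inequality, this value has probability $\Omega(T_0^{-1/2})$. Conditioned on it, the original examples have the margins of a run with horizon $T_0$. Therefore
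$$
    \E\err(x_T)\geq\Omega(T_0^{-1/2})\cdot\pi\,\eta^{-23}=\Omega\Bigl(\frac{\sqrt{T_0}}{\eta^{23}\,T}\Bigr),
$$
which is at least $e^{c\eta}/T$ when $c$ is small enough and $\eta\geq1/c$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Attia et~al.(2025)]{attia2025fast}
A.~Attia, M.~Schliserman, U.~Sherman, and T.~Koren.
Fast last-iterate convergence of SGD in the smooth interpolation regime.
In \emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem[Chatziafratis et~al.(2019)]{chatziafratis2019computational}
V.~Chatziafratis, T.~Roughgarden, and J.~R. Wang.
On the computational power of online gradient descent.
In \emph{Conference on Learning Theory}, 2019.

\bibitem[Cohen et~al.(2021)]{cohen2021gradient}
J.~Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter, and A.~Talwalkar.
Gradient descent on neural networks typically occurs at the edge of stability.
In \emph{International Conference on Learning Representations}, 2021.

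\bibitem[Davis and Drusvyatskiy(2019)]{davis2019stochastic}
D.~Davis and D.~Drusvyatskiy.
Stochastic model-based minimization of weakly convex functions.
\emph{SIAM Journal on Optimization}, 29(1), 2019.

\bibitem[Derezi\'nski and Dong(2026)]{derezinski2026}
M.~Derezi\'nski and X.~Dong.
How AI settled the complexity of the oldest SGD algorithm.
arXiv:2606.29593, 2026.

\bibitem[Emmanouilidis et~al.(2026a)]{emmanouilidis2026convergence}
K.~Emmanouilidis, L.~MacDonald, S.~Tarmoun, and R.~Vidal.
Convergence of large-stepsize SGD for the cross-entropy loss via stochastic Lyapunov stability.
arXiv:2606.30930, 2026a.

\bibitem[Emmanouilidis et~al.(2026b)]{emmanouilidis2026general}
K.~Emmanouilidis, Z.~Xu, S.~Tarmoun, L.~MacDonald, and R.~Vidal.
SGD with large learning rates: General analysis \& improved rates.
arXiv:2611.32762, 2026b.

\bibitem[Garrigos et~al.(2025)]{garrigos2025last}
G.~Garrigos, D.~Cortild, L.~Ketels, and J.~Peypouquet.
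Last-iterate complexity of SGD for convex and smooth stochastic problems.
arXiv:2507.14122, 2025.

\bibitem[Harvey et~al.(2019)]{harvey2019tight}
N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa.
Tight analyses for non-smooth stochastic gradient descent.
In \emph{Conference on Learning Theory}, 2019.

\bibitem[Ji and Telgarsky(2020)]{ji2020polylogarithmic}
Z.~Ji and M.~Telgarsky.
Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks.
In \emph{International Conference on Learning Representations}, 2020.

\bibitem[Kale et~al.(2026)]{kale2026exponential}
S.~Kale, P.~Manupriya, P.~Marion, F.~Bach, and A.~Raj.
Exponential convergence of (stochastic) gradient descent for separable logistic regression.
arXiv:2602.18946, 2026.

\bibitem[Nacson et~al.(2019)]{nacson2019stochastic}
M.~S. Nacson, N.~Srebro, and D.~Soudry.
Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate.
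In \emph{International Conference on Artificial Intelligence and Statistics}, 2019.

\bibitem[Novikoff(1962)]{novikoff1962}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Schliserman and Koren(2022)]{schliserman2022stability}
M.~Schliserman and T.~Koren.
Stability vs implicit bias of gradient methods on separable data and beyond.
In \emph{Conference on Learning Theory}, 2022.

\bibitem[Schliserman and Koren(2026)]{schliserman2026near}
M.~Schliserman and T.~Koren.
Near-optimal last-iterate convergence of SGD in the smooth interpolation regime.
arXiv:2610.25469, 2026.

\bibitem[Shamir(2021)]{shamir2021gradient}
O.~Shamir.
Gradient methods never overfit on separable data.
\emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Shamir and Zhang(2013)]{shamir2013stochastic}
O.~Shamir and T.~Zhang.
Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes.
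In \emph{International Conference on Machine Learning}, 2013.

\bibitem[Wu et~al.(2023)]{wu2023implicit}
J.~Wu, V.~Braverman, and J.~D. Lee.
Implicit bias of gradient descent for logistic regression at the edge of stability.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Wu et~al.(2024)]{wu2024large}
J.~Wu, P.~L. Bartlett, M.~Telgarsky, and B.~Yu.
Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency.
In \emph{Conference on Learning Theory}, 2024.

\bibitem[Zamani and Glineur(2025)]{zamani2025exact}
M.~Zamani and F.~Glineur.
Exact convergence rate of the last iterate in subgradient methods.
\emph{SIAM Journal on Optimization}, 35(3), 2025.

\end{thebibliography}

\appendix
\crefalias{section}{appendix}

\section{Auxiliary lemmas}
\label{app:aux}

This appendix collects the standard facts used in \cref{sec:upper}, with proofs. The quantities $\Lambda$, $v$ and $y_0$ are those of \cref{eq:params}.

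\subsection{One step of SGD}

Part~(iv) below is the shifted-comparator inequality of \citet{wu2024large}.

\begin{lemma}
\label{lem:basic}
Let $x,y\in\R^d$ and $b\geq0$, and let $z$ be an example. Put $s\eqq s(u(x;z))$ and $x^+\eqq x+\eta s\nabla u(x;z)$. Then:
\begin{enumerate}[nosep,label=(\roman*),leftmargin=*]
\item $|f(x;z)-f(y;z)|\leq\norm{x-y}$ and $f(x;z)\leq e^{\norm{x-y}}f(y;z)$;
\item $s\cdot\bigl(u(x;z)-u(y;z)+b\bigr)\leq e^bf(y;z)-f(x;z)$;
\item $\norm{x^+-y}^2\leq\norm{x-y}^2+2\eta s\cdot\bigl(u(x;z)-u(y;z)\bigr)+\eta^2s$;
\item $\norm{x^+-y-v}^2\leq\norm{x-y-v}^2+2\eta\bigl(f(y;z)-f(x;z)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bernoulli's inequality gives $\ell(u-b)\leq e^b\ell(u)$. Both $\ell$ and $u(\cdot;z)$ are $1$-Lipschitz and $\ell$ is decreasing, so (i) follows. By convexity of $\ell$, the left-hand side of (ii) is at most $\ell(u(y;z)-b)-\ell(u(x;z))$, which gives (ii).

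For (iii), expand the square and use $s^2\leq s$ and the concavity inequality $\ip{\nabla u(x;z)}{x-y}\leq u(x;z)-u(y;z)$. The expansion in (iv) has the additional term $-2\eta s\ip{\nabla u(x;z)}v\leq-\eta^2s$, and we conclude by (ii) with $b=0$.
\end{proof}

\subsection{The total size of the updates}

\begin{lemma}
\label{lem:budget}
Let $\eta\geq1$. Then $\norm{y_0+v}\leq\Lambda/2$, and $f(y_0;z)\leq1/T$ for every $z$. Moreover, for every sequence of examples and all $r\leq t\leq T$,
$$
    \sum_{j=r}^{t-1}s_j\leq\frac{\norm{x_t-x_r}}{\eta\gamma},
    \qquad
    \sum_{j=1}^{t-1}s_j\leq\Lambda^2,
    \qquad
    F(x_t)\leq3\Lambda.
$$
\end{lemma}

\begin{proof}
The bound on $\norm{y_0+v}$ is immediate from \cref{eq:params}. By \cref{eq:assumption}, $u(y_0;z)\geq\log T$, so $f(y_0;z)\leq1/T$. The first displayed bound follows by summing $\ip{x_{j+1}-x_j}w\geq\eta\gamma s_j$.

Summing \cref{lem:basic}(iv) with $y=y_0$ gives $\norm{x_t-y_0-v}^2\leq\Lambda^2/4+2\eta\leq\Lambda^2$, and thus $\norm{x_t}\leq2\Lambda$. Hence $\sum_{j<t}s_j\leq2\Lambda/(\eta\gamma)\leq\Lambda^2$ and $F(x_t)\leq F(0)+2\Lambda\leq\log K+2\Lambda\leq3\Lambda$.
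\end{proof}

\subsection{Exponential supermartingales}

Ville's inequality states that a nonnegative supermartingale $(Z_t)_{t\geq0}$ satisfies $\Pr[\sup_tZ_t\geq a]\leq\E Z_0/a$ for all $a>0$. We verify the supermartingale property by means of the following inequality.

\begin{lemma}
\label{lem:exp}
If $a,b\geq0$, $X\leq a-b$ and $|X|\leq\epsilon$, then $e^X\leq1+e^\epsilon a-e^{-\epsilon}b$.
\end{lemma}

\begin{proof}
By the mean value theorem, $e^X-1=e^\xi X\leq e^\xi a-e^\xi b$ for some $\xi\in[-\epsilon,\epsilon]$.
\end{proof}

\end{document}
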